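# Forgetting by Cooling in Attractor Neural Networks with Strong Presynaptic Noise of Finite Speed

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how long a memory lasts in the attractor network of Cortes, Torres, Marro, Garrido and Kappen when its presynaptic noise is only $\gamma$ times faster than the neurons, instead of infinitely faster. We consider $N$ Glauber neurons started in a retrieval state, a fixed number $M\ge2$ of random patterns, large $\gamma$, and low temperatures $T$ above a large multiple of $N^{-1/2}$. We prove that the noise strength $\Phi>0$ has a threshold $\Phi_M$, with $\Phi_2=1$, $\Phi_3=1/2$ and $\Phi_4=5/11$. Below it, a memory lasts at least $e^{cN}$. Above it, for small $\gamma T^2$ and all but finitely many $\Phi$ (in particular for all $\Phi>1$), the logarithm of the lifetime lies between two constant multiples of $\gamma NT^2$. Cooling then destroys memory: at fixed $\gamma$ and $T$ of order $N^{-1/2}$, an arbitrarily large network visits all its memories in a bounded time, with no stimulus. A lifetime of at least $e^{cN}$ is recovered if $\gamma T^2\ge1$ or, for $\Phi\le3$ and $\gamma\le N$, if each synapse has its own noise.

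## 1. Introduction

Transmission at real synapses is unreliable and depends on recent activity (Allen and Stevens, 1994; Abbott and Regehr, 2004). Cortes et al. (2006) built both facts into a Hopfield network. In their model, all the synapses leaving a neuron are multiplied by a common random factor. This factor equals $-\Phi$ with a probability that grows with the overlaps between the current state and the stored patterns, and it equals $1$ otherwise. They found that, for $\Phi>0$, a weak stimulus can move the network from one memory to another.

Two simplifications make that model tractable. The noise is infinitely fast, so that it can be eliminated adiabatically (Marro and Dickman, 1999), and it is attached to the presynaptic neuron rather than to each synapse. We keep the second and drop the first. *How long does a memory survive if the noise is fast, but not infinitely fast?*

In the ordinary Hopfield model with finitely many patterns, memories are separated by extensive free energy barriers (Amit et al., 1985). The logarithm of the lifetime grows as $N/T$ at low temperature, and sharp exit times are known for reversible models of this kind (Shkolnikov, 2009). Spontaneous switching has been obtained by other means. These include deterministic synaptic depression (Pantic et al., 2002; Otsubo et al., 2010), synapses that move among the stored patterns (Cortes et al., 2004), and parallel updating of the adiabatic model, which produces chaos (Marro et al., 2007). The closest mechanism to ours is that of Kawamura and Okada (2006), where an external noise common to all neurons causes random transitions between attractors. We know of no earlier estimate of lifetimes for the present model at finite noise speed.

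Our main result is that strong presynaptic noise reverses the usual role of temperature. Let $\gamma$ be the ratio of noise speed to neuron speed, and let $\Phi$ lie above a threshold $\Phi_M$ and outside a finite set. For large $\gamma$, large $NT^2$ and small $\gamma T^2$, the lifetime $\tau$ of a retrieval state satisfies, with high probability,
$$
c\,\gamma NT^2\le\ln\tau\le C\,\gamma NT^2 .
$$
Below the threshold, $\ln\tau\ge cN$ throughout the same range.

The mechanism is as follows. Depression drives the mean synaptic factor down to order $T$. The current then has a signal of order $T$ and a fluctuation of order $N^{-1/2}$ with correlation time $1/\gamma$. Because the noise is presynaptic, this fluctuation is shared by the neurons and acts as a random stimulus. Thermal noise, which is independent between neurons, raises the signal above it. This recalls the benefit of independent noise in arrays of threshold units (Stocks, 2000). The threshold $\Phi_M$ is geometric: depression holds the overlap vector near a sphere, and the accessible part of this sphere may or may not connect the memories.

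The proofs concern the microscopic dynamics and are uniform in $N$, $T$ and $\gamma$. They use two standard tools, exponential drift bounds (Hajek, 1982) and a change of measure (Freidlin and Wentzell, 1998). The difficulty is that, when $\gamma T$ is small, the mean synaptic factor oscillates rapidly instead of following the neurons. We control these oscillations with an energy function, which serves for both the upper and the lower bound.

## 2. Definition of model

There are $N$ neurons $s_i=\pm1$ and $N$ noise variables $x_j\in\{1,-\Phi\}$, with $\Phi>0$. The vector $\xi_i\in\{\pm1\}^M$ lists the values of the $M$ patterns at site $i$. We write $\langle f\rangle=N^{-1}\sum_if_i$. The overlap vector and the local fields are
$$
m=\langle\xi s\rangle,\qquad h_i=\sum_{j\ne i}\overline w_{ij}x_js_j,\qquad \overline w_{ij}=N^{-1}\xi_i\cdot\xi_j .
$$
Two processes compete in continuous time.

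1. Neuron $i$ flips at the Glauber rate $\frac12[1-s_i\tanh(h_i/T)]$.
2. Each $x_j$ is redrawn at rate $\gamma$. The new value is $-\Phi$ with probability $\zeta=\min\{1,|m|^2/(1+\alpha)\}$, where $\alpha=M/N$, and it is $1$ otherwise.

This is the master equation of Cortes et al. (2006) with $\gamma=(1-p)/p$, where $p$ is their parameter. They prescribe only the stationary law of the noise, and the second rule is the simplest dynamics with that law. The Glauber rate is one of the three they list.

Let $\pi_\eta$ be the fraction of sites with $\xi_i=\eta$, and put $\chi=\sum_\eta|\pi_\eta-2^{-M}|$. We only assume that $\chi$ is small. For independent unbiased patterns it is of order $N^{-1/2}$.

Set $\rho=1/(1+\Phi)$ and $\kappa=(1+\Phi)/(1+\alpha)$. We use the variables
$$
y=1-\kappa|m|^2,\qquad z=\langle x\rangle,\qquad v=y-z,
$$
$$
u=\langle\xi xs\rangle=zm+n,\qquad r_\eta=\langle\mathbf 1_{\xi=\eta}(x-z)\rangle,\qquad\omega=(n,r).
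$$
For $|m|\le1$, $y$ is the mean of a newly drawn $x_j$, and $v$ is the lag of the actual mean $z$ behind it. Since $h_i=\xi_i\cdot u+O(1/N)$, the vector $n=\langle\xi s(x-z)\rangle$ is the shared fluctuation of the current.

In the adiabatic theory the retrieval overlap solves $m=\tanh\{m[1-(1+\Phi)m^2]/T\}$. At low temperature it is $\sqrt\rho+O(T)$, so that $y=O(T)$. We therefore call the $2M$ points $\pm\sqrt\rho\,e_\nu$ the *memories*, where $e_\nu$ are the coordinate vectors, and we put $m_*=\sqrt\rho\,e_1$. Given $K\ge1$, a *retrieval state* is a state with
$$
|m-m_*|+|z|+|\omega|\le KT. \tag{1}
$$
For example, take random patterns, independent neurons of mean $\sqrt\rho\,\xi_i^1$, and independent $x_j$ of mean zero. By Chebyshev's inequality, (1) then holds with probability $1-O(1/NT^2)$.

The *lifetime* $\tau$ is the first time at which $m^1\le\max_{\nu\ge2}|m^\nu|$. Given $0<\varepsilon<\sqrt\rho/2$, let $\tau_{\rm all}$ be the first time by which $m$ has come within $\varepsilon$ of every memory. Clearly $\tau\le\tau_{\rm all}$.

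## 3. Noise threshold and memory lifetime

Every overlap vector of the network lies within $\sqrt M\chi$ of the polytope
$$
Z=\Big\{2^{-M}\sum_\eta\bar s_\eta\,\eta:\ -1\le\bar s_\eta\le1\Big\}.
$$
This polytope contains the points $\pm e_\nu$ and is invariant under permutations and sign changes of the coordinates. Its support function is
$$
\|u\|=\max_{m\in Z}u\cdot m=2^{-M}\sum_\eta|\eta\cdot u|\le|u| .
$$
Let $\rho_M$ be the supremum of those $\varrho$ for which a path in $Z\cap\{|m|^2\ge\varrho\}$ joins $e_1$ to $e_2$. Define
$$
\Phi_M=1/\rho_M-1 .
$$

**Proposition 1.** *One has $\Phi_2=1$, $\Phi_3=1/2$ and $\Phi_4=5/11$. For all $M\ge2$, $1/3\le\Phi_{M+1}\le\Phi_M$.*

*Proof.* Monotonicity follows by appending a zero coordinate. The choices $\bar s_\eta=\operatorname{sgn}(\eta^1+\eta^2+\eta^3)$ and $\operatorname{sgn}(2\eta^1+\eta^2+\eta^3+\eta^4)$ give the points $\frac12(1,1,1)$ and $\frac14(3,1,1,1)$. On the polygonal paths
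$$
e_1\to\tfrac12(1,1),\qquad e_1\to\tfrac12(1,1,1),\qquad e_1\to\tfrac14(3,1,1,1)\to\tfrac12(1,1,1,0),
$$
the minima of $|m|^2$ are $1/2$, $2/3$ and $11/16$. Each path ends on $m^1=m^2$ and continues to $e_2$ by reflection. This bounds $\rho_2,\rho_3,\rho_4$ from below.

Conversely, every $m\in Z$ has the form $e_1-\sum_{\eta^1=1}t_\eta\eta$, with $0\le t_\eta\le2^{2-M}$ and $\sum t_\eta=1-m^1$. On a path from $e_1$ to $e_2$, $m^1$ takes every value in $[0,1]$. Since $|m^\nu|\le1-m^1$ for $\nu\ge2$, we get $|m|^2\le1/2$ at $m^1=1/2$ for $M=2$, and $|m|^2\le2/3$ at $m^1=2/3$ for $M=3$.

For $M=4$ and $m^1=5/8$, the convex function $|m|^2$ is largest at an extreme choice of $t$. Such a choice has one entry $1/4$, one entry $1/8$ and the rest zero. Hence $|m|^2\le(25+9+9+1)/64=11/16$.

In general, write $t_\eta=2^{2-M}g(\eta')$ with $\eta'=(\eta^2,\dots,\eta^M)$ and $0\le g\le1$. For uniform $\eta'$, Bessel's inequality gives the known bound (Fu et al., 2001)
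$$
\sum_{\nu\ge2}(m^\nu)^2\le\mathbb E\,[g(\eta')-g(-\eta')]^2\le2\,\mathbb Eg=1-m^1 .
$$
At $m^1=1/2$ this yields $\rho_M\le3/4$. ∎

We also need the function
$$
\Gamma(m)=\|m\|-|m|^2 .
$$
It is nonnegative on $Z$ and positive at nonzero interior points. If $m\in Z$ and $\Gamma(m)=0$, then $m$ maximizes $m'\mapsto m\cdot m'$ on $Z$. It is therefore the projection of the origin on the affine hull of the smallest face containing it. So there are finitely many such points, and we call their values of $|m|^2$ the *critical levels*.

We say that $\Phi$ is *regular* if $\rho$ is not a critical level. Szarek's (1976) inequality $\|m\|\ge|m|/\sqrt2$ shows that every $\Phi>1$ is regular.

**Theorem 1.** *Fix $M\ge2$, $\Phi>0$, $K$ and $\varepsilon$. There are constants $c,C>0$ such that the following holds whenever*
$$
\chi\le c,\qquad\gamma\ge C,\qquad CN^{-1/2}\le T\le c \tag{2}
$$
*and the network starts in a retrieval state.*

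*(a) For all $t\ge0$, $\ \mathbb P(\tau\le t)\le(1+t)\exp[-cN\min(1,\gamma T^2)]$.*

*(b) If $\Phi<\Phi_M$, then $\mathbb P(\tau\le t)\le(1+t)e^{-cN}$ for all $t\ge0$.*

*(c) If $\Phi>\Phi_M$, then $\mathbb P(\tau_{\rm all}\le C)\ge\exp(-C\gamma NT^2)$.*

*(d) If $\Phi>\Phi_M$ is regular and $\gamma T^2\le c$, then*
$$
\mathbb P\big(\tau_{\rm all}>e^{C\gamma NT^2}\big)\le e^{-\gamma NT^2}.
$$

Under the assumptions of (d), both $\ln\tau$ and $\ln\tau_{\rm all}$ are thus of order $\gamma NT^2$, except with a probability exponentially small in $\gamma NT^2$. If $\gamma$ and $NT^2$ are held fixed, the bound in (d) does not depend on $N$.

The next three sections prove the theorem. From now on $c$, $C$ and the constants in $O(\cdot)$ may change from line to line. They never depend on $N$, $T$, $\gamma$ or the patterns. The constants in (2) are chosen last, so $\chi$, $1/\gamma$, $T$ and $1/NT^2$ may be assumed smaller than any constant fixed in the course of a proof.

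We use one standard geometric fact (Yomdin and Comte, 2004, Chapter 4). A compact semialgebraic set has finitely many connected components, and any two points of a component are joined within it by a path of uniformly bounded length.

## 4. Local fields at finite noise speed

All estimates in this section are for states with $m$ in the annulus
$$
\mathcal A=\{\rho/2\le|m|^2\le(1+\rho)/2\}.
$$
There $\zeta$ is bounded away from $0$ and $1$. Put $\delta=1/NT$, so that $1/N\le\delta\le N^{-1/2}\le T$ and $\delta/T$ is small.

Section 6 requires a biased noise, so we allow for one now. Given a small vector $f$, let $x_j$ be redrawn with mean $y+\theta_j$, where
$$
\theta_j=(s_j\xi_j-m)\cdot\Sigma^{-1}f,\qquad\Sigma=\langle\xi\xi^{\mathsf T}\rangle-mm^{\mathsf T}. \tag{3}
$$
The matrix $\Sigma$ is uniformly positive definite on $\mathcal A$. Thus $\theta_j=O(|f|)$, $\langle\theta\rangle=0$ and $\langle\xi s\theta\rangle=f$. The actual network has $f=0$.

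Write the generator as $\mathcal L=\mathcal L_S+\mathcal L_X$, for neurons and noise respectively. Define
$$
L(k)=\langle\ln2\cosh(\xi\cdot k)\rangle,\qquad a=\nabla L(u/T)-m .
$$
The vector $a$ is bounded. Since $\mathcal L_Ss_i=\tanh(\xi_i\cdot u/T)-s_i+O(\delta)$, we have
$$
\begin{aligned}
\mathcal L_Sm&=a+O(\delta),\\
\mathcal L_Sn&=-n+\sum_\eta\eta\,r_\eta\tanh(\eta\cdot u/T)+O(\delta)=O(|\omega|+\delta),
\end{aligned} \tag{4}
$$
while neuron flips leave $z$ and $r$ unchanged. The noise leaves $m$ unchanged and gives
$$
\begin{aligned}
\mathcal L_Xz&=\gamma v,&\mathcal L_Xu&=\gamma(vm+f-n),\\
\mathcal L_Xn&=\gamma(f-n),\quad&\mathcal L_Xr&=-\gamma r+O(\gamma|f|).
\end{aligned} \tag{5}
$$
Each jump changes these variables by $O(1/N)$, and the two kinds of jumps have total rates at most $N$ and $\gamma N$. Since $\gamma$ is large, it follows that
$$
\begin{aligned}
\mathcal L|\omega|^2&\le-\gamma|\omega|^2+C\gamma(|f|^2+1/N),\\
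\mathcal Lv^2&\le-\gamma v^2+C(1/\gamma+\gamma/N).
\end{aligned} \tag{6}
$$

Next, $t\tanh(t/T)\ge|t|-T$ implies
$$
u\cdot a\ge\|u\|-u\cdot m-C\chi|u|-T. \tag{7}
$$
Substitute $u=zm+n$. If $z\le0$, or if $\Gamma(m)$ exceeds a fixed positive constant, we obtain
$$
z\,m\cdot a\ge c|z|-C|n|-T. \tag{8}
$$

For a function $W$ of the state, let $\Delta W$ be its change in a jump. Let $\mathcal VW$ be the sum, over possible jumps, of the rate times $(\Delta W)^2$.

**Lemma 1.** *Let $\lambda,W_0,A>0$. Suppose that, at every state of a set $\mathcal O$,*
$$
\lambda|\Delta W|\le1,\qquad\mathcal LW+\lambda\mathcal VW\le AW_0\mathbf 1_{W\le W_0}.
$$
*Start in $\mathcal O$ with $W\le W_0$. The probability that the first exit from $\mathcal O$ occurs by time $t$, and at a state with $W\ge3W_0$, is at most $(1+At)e^{-\lambda W_0}$.*

*Proof.* Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathcal Le^{\lambda W}\le A\lambda W_0e^{\lambda W_0}\le Ae^{2\lambda W_0}$ on $\mathcal O$. By Dynkin's formula, $e^{3\lambda W_0}$ times the probability is at most $e^{\lambda W_0}+Ate^{2\lambda W_0}$. ∎

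In the applications $\lambda W_0$ is large, so a constant $A$ can be absorbed in the exponent. The first application shows that depression holds $m$ near the sphere $\mathcal S=\{|m|^2=\rho\}$.

**Lemma 2.** *Fix $\rho/2<\rho_-<\rho<\rho_+<(1+\rho)/2$, with $\rho_-$ not critical. Let $\tau_{\rm sh}$ be the exit time from the shell $\rho_-<|m|^2<\rho_+$. For $f=0$ and a retrieval initial state, $\mathbb P(\tau_{\rm sh}\le t)\le(1+t)e^{-cN}$.*

*Proof.* Choose $b>0$ so that $J_-=[\rho_-,\rho_-+b]$ and $J_+=[\rho_+-b,\rho_+]$ avoid $\rho$, and $J_-$ contains no critical level. Put
$$
\psi=b^{-2}\big[(\rho_-+b-|m|^2)_+^2+(|m|^2-\rho_++b)_+^2\big].
$$
Then $\psi\le1$ in the shell and $\psi\ge1$ outside.

When $|m|^2\in J_-$ we have $y\ge c$ and, by compactness, $\Gamma\ge c$. When $|m|^2\in J_+$ we have $y\le-c$. If $v^2+|\omega|^2$ is below a suitable constant, (8) gives $m\cdot a\ge c$ in the first case and $m\cdot a\le-c$ in the second. Otherwise we use $\mathcal L\psi\le C$. So, for some constant $A\ge1$,
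$$
\mathcal L\psi\le-c\sqrt\psi+A(v^2+|\omega|^2)+C\delta .
$$
By (6), the function $W=\psi+2A(v^2+|\omega|^2)/\gamma$ satisfies $\mathcal LW\le-cW+C(\delta+\gamma^{-2})$ in the shell. Also $|\Delta W|\le C/N$ and $\mathcal VW\le C/N$, and initially $W\le C/\gamma$. Apply Lemma 1 with $W_0=1/3$ and $\lambda$ a small multiple of $N$. ∎

*Proof of Theorem 1(b).* Here $\rho>\rho_M$, so we may take $\rho_->\rho_M$ in Lemma 2. Let $\mathcal C$ be the component of $Z\cap\{|m|^2\ge\rho_-\}$ containing $e_1$ and $m_*$. It cannot meet $\{m^1=|m^\nu|\}$ for any $\nu\ge2$. Otherwise a reflection would join $e_1$ to $\pm e_\nu$, and by symmetry to $e_2$, above the level $\rho_M$.

Thus $\mathcal C$ is at positive distance from the set defining $\tau$, and from the other components. Before $\tau_{\rm sh}$, the vector $m$ is as close as we wish to $Z\cap\{|m|^2\ge\rho_-\}$, and its jumps are $O(1/N)$. It therefore stays near $\mathcal C$, and $\tau\ge\tau_{\rm sh}$. ∎

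The remaining parts require control of $z$ on the scale $T$. Near a memory, $y$ and $z$ behave as an oscillator with frequency of order $\sqrt{\gamma/T}$ and damping of order $\gamma$. We now construct its energy. Put
$$
\sigma=T+1/\gamma,\qquad\vartheta=1/(\gamma\sigma)\le1,\qquad D=TL(u/T)-u\cdot m .
$$
Since $TL(u/T)\ge\langle|\xi\cdot u|\rangle\ge u\cdot m$, we have $0\le D\le C|u|+T$. Let $\phi$ be convex, with $\phi(0)=\phi'(0)=0$ and $\phi'$ Lipschitz with constant $1$. Define
$$
E_\phi=\frac{\phi(y)}{2\kappa}+\frac{\vartheta v^2}{4\kappa}+\frac{1+\vartheta}{\gamma}\,D\ \ge0 .
$$

**Lemma 3.** *Uniformly in $\phi$,*
$$
\mathcal LE_\phi=-[\phi'(y)-v]\,m\cdot a-\frac{v^2}{2\kappa\sigma}+O\Big(|n-f|+\frac{|z|+|\omega|}{\gamma}+\delta\Big). \tag{9}
$$

*Proof.* By (4), $\mathcal Ly=-2\kappa\,m\cdot a+O(\delta)$. The first term of $E_\phi$ therefore contributes $-\phi'(y)\,m\cdot a+O(\delta)$. Because $\vartheta\gamma/N\le\delta$, the second contributes $-\vartheta v\,m\cdot a-v^2/(2\kappa\sigma)+O(\delta)$.

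In any jump, $\Delta D=a\cdot\Delta u-u\cdot\Delta m+O(\delta/N)$. Hence
$$
\mathcal L_SD=O(|z|+|\omega|+\delta),\qquad\mathcal L_XD=\gamma\,a\cdot(vm+f-n)+O(\gamma\delta).
$$
Adding the three contributions gives (9). ∎

For $\phi=y^2/2$ the first term in (9) is $-z\,m\cdot a$, which is controlled by (8).

## 5. Thermal protection of memories

We prove Theorem 1(a). Throughout this section $f=0$.

**The entropy barrier.** Let $I$ be the Legendre transform of $L$, so that $-I$ is the entropy at given overlap and $\nabla L(\nabla I(m))=m$. Suppose first that $\chi=0$. Then $\nabla I(m_*)=\beta m_*$ with $\beta=\operatorname{artanh}(\sqrt\rho)/\sqrt\rho$, and the Hessian of $I$ at $m_*$ is $(1-\rho)^{-1}$ times the identity. Since $\beta<(1-\rho)^{-1}$, the point $m_*$ is a nondegenerate local minimum of $I$ on $\mathcal S$. Call the minimum value $I_*$.

Fix a small closed ball $\mathcal B$ about $m_*$ that lies in the interiors of $Z$, of $\mathcal A$ and of $\{m^1>\max_{\nu\ge2}|m^\nu|\}$. Take it so that $m_*$ is the only critical point, and the only minimum, of $I|_{\mathcal S}$ in $\mathcal B$. Note that $\Gamma\ge c$ on $\mathcal B$.

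Near $\mathcal B$, the function $I$ depends smoothly on $m$ and on the $\pi_\eta$. By compactness there are $b,\varepsilon_0\in(0,1)$ such that, for all small $\chi$ and whenever $|y|\le\varepsilon_0$:

(i) $I-I_*\ge3b$ if $m$ is within $\varepsilon_0$ of $\partial\mathcal B$;

(ii) $I-I_*\le b/2$ if $m\in\mathcal B$ and $\nabla I(m)$ is within $\varepsilon_0$ of the line $\mathbb Rm$.

Let $\phi'(y)$ be $y$ truncated to $[-Y,Y]$, where $Y=B\sigma$. We apply Lemma 1 on $\{m\in\mathcal B\}$ to
$$
W=T(I-I_*)+E_\phi+\frac{A|\omega|^2}{\gamma T},\qquad W_0=bT .
$$
The large constants $B$ and $A$ will be fixed in this order.

In a retrieval state, $I-I_*\le b/2$ and the other terms of $W$ are $O(T^2+AT/\gamma)$. So $W\le bT$ initially. At the exit from $\mathcal B$ we have $W\ge3bT$. This follows from (i) if $|y|\le\varepsilon_0$. Otherwise it follows, for large $B$, from $\phi(y)\ge Y\varepsilon_0/2\ge BT\varepsilon_0/2$.

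**The drift.** We claim that
$$
\mathcal LW\le-cQ+CT\,\mathbf 1_{W\le bT},\qquad Q=T+\frac{\phi'(y)^2+v^2}{\sigma}+\frac{|\omega|^2}{T}. \tag{10}
$$
By (4), (6) and (9),
$$
\mathcal LW\le T\nabla I\cdot a-[\phi'(y)-v]\,m\cdot a-\frac{v^2}{2\kappa\sigma}-\frac{A|\omega|^2}{T}+C\Big(|\omega|+\frac{|z|}\gamma+A\delta\Big), \tag{11}
$$
with $C$ independent of $A$ and $B$. We shall use $C|\omega|\le A|\omega|^2/(2T)+C^2T/(2A)$.

*First case: $|y|>Y$.* If $|v|\ge Y/2$, then $|\phi'(y)-v|\le3|v|$ and $v^2/\sigma\ge B|v|/2$. For large $B$, the second term of (11) plus half of the third is then at most $-Y$.

If $|v|<Y/2$, then $\phi'(y)-v$ is $z$ times a number in $(0,1]$, and its modulus is at least $Y/2$. By (8), the second term of (11) is at most $-cY+C|n|+T$.

Since $z$ is bounded, both possibilities give
$$
\mathcal LW\le-cY-c\,v^2/\sigma-|\omega|^2/T+C\sigma,
$$
provided $A\ge2$ and $A\delta\le T$. These constants do not depend on $B$. We fix $B$ so large that $C\sigma\le cY/2$. As $T\le Y$ and $\phi'(y)^2/\sigma=BY$, this proves (10) in the first case.

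*Second case: $|y|\le Y$.* Now $\phi'(y)-v=z$. Put $q=u/T-\nabla I(m)$. The first two terms of (11) add up to $-Tq\cdot a+n\cdot a$. Moreover $a=\nabla L(\nabla I+q)-\nabla L(\nabla I)$, and $L$ is uniformly convex on bounded sets. Hence $q\cdot a\ge c\min(|q|,|q|^2)$. Define
$$
R=T\min(|q|,|q|^2)+v^2/\sigma+|\omega|^2/T .
$$
From $zm=T(q+\nabla I)-n$ we get $|z|\le C(T+R)$. From $|y|\le\min(Y,|z|)+|v|$ we get $y^2/\sigma\le2B|z|+2v^2/\sigma$. Therefore
$$
Q\le C(T+R),\qquad\mathcal LW\le-cR+C(T/A+T/\gamma+A\delta).
$$
Put $\varepsilon_1=\varepsilon_0^2/4$, and fix $A$ so large that the last error term is at most $c\varepsilon_1T/2$. If $R>\varepsilon_1T$, then $\mathcal LW\le-cR/2$ and (10) follows.

Suppose instead that $R\le\varepsilon_1T$. Then $Q\le CT$ and $\mathcal LW\le CT$, so it suffices to show that $W\le bT$. Both $|q|$ and $|n|/T$ are at most $\varepsilon_0/2$, so $\nabla I$ is within $\varepsilon_0$ of $\mathbb Rm$. Also $y^2+v^2\le C\sigma T$ and $D\le CT$. By (ii),
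$$
W\le bT/2+C\sigma T+AT/\gamma\le bT .
$$
This proves (10).

**The jumps.** Put
$$
g=\min(1/T,\gamma T),\qquad j=\frac1\gamma\Big(1+\frac{|v|}\sigma+\frac{|\omega|}T\Big).
$$
A redraw of the noise has $N|\Delta W|\le Cj$. A neuron flip has $N|\Delta W|\le C(T+|\phi'(y)|+j)$. Since $g\sigma\le2$ and $j\le C/(\gamma T)$, we have $gN|\Delta W|\le C$ in both cases. Using $g\le2/\sigma$ and $g\le\gamma T$ once more,
$$
gN\,\mathcal VW\le Cg\,[T^2+\phi'(y)^2]+Cg\gamma j^2\le C\Big[T+\frac{\phi'(y)^2}{\sigma}+T(\gamma j)^2\Big]\le CQ .
$$
By (10), Lemma 1 applies with $\lambda$ a small multiple of $gN$. Then $\lambda W_0$ is a constant multiple of $N\min(1,\gamma T^2)$. Since $\tau$ cannot occur while $m\in\mathcal B$, this proves Theorem 1(a). ∎

## 6. Noise induced switching

We now show that a bias of order $T$ in the noise suffices to steer the network along the sphere. Given a constant $K_1$, call a state *calm* if
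$$
|z|+v^2+|\omega|^2/T\le K_1T .
$$
Retrieval states are calm if $K_1$ is large enough. In this section $\phi=y^2/2$ and we write $E$ for $E_\phi$. On calm states $E\le CT$.

**Lemma 4.** *Let $\mathcal P\subset\mathcal S\cap Z$ be compact, with $\Gamma>0$ on $\mathcal P$. Let $d_0>0$ be small enough, depending only on $\mathcal P$, and fix $\ell$ and $K_1$. There are constants $t_0$ and $C$ with the following property. Suppose that the initial state is calm, and that $m$ is within $d_0/8$ of the start of a path in $\mathcal P$ of length at most $\ell$. Then, with probability at least $\exp(-C\gamma NT^2)$, the vector $m$ passes within $d_0$ of every point of the path by time $t_0$.*

*Proof.* Choose $c_0>0$ and $d_0\le\min(1,c_0/2)$ so that $m\in\mathcal A$ and $\Gamma(m)\ge2c_0$ within distance $d_0$ of $\mathcal P$. Parametrize the path as $\mu(t)$, $0\le t\le t_0$, with speed at most $\ell/t_0$, where $t_0\ge\max(1,\ell)$. Put $d=|m-\mu(t)|$. We use the bias (3) with
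$$
f=F\,(\mu(t)-m),\qquad F=HT,
$$
where $H\ge1+\sqrt{K_1}$ is a large constant. By (2), $F$ is small. The bias is applied until the time $t_1$, the smaller of $t_0$ and the first time at which $d\ge d_0$. Write $\tilde{\mathbb P}$ and $\tilde{\mathbb E}$ for the biased process. Until $t_0$ and $H$ are fixed, constants do not depend on them.

*The noise follows the bias.* By (4)–(6),
$$
\begin{aligned}
\mathcal L|\omega|^2&\le-\gamma|\omega|^2+C\gamma F^2,\\
(\partial_t+\mathcal L)|n-f|^2&\le-\gamma|n-f|^2+C(|\omega|^2+F^2)/\gamma+C\gamma T^2 .
\end{aligned}
$$
Initially $|\omega|\le F$. Dynkin's formula gives $\tilde{\mathbb E}\int_0^{t_1}|\omega|^2dt\le Ct_0F^2$, and then $\tilde{\mathbb E}\int_0^{t_1}|n-f|^2dt\le Ct_0(T^2+F^2/\gamma)$. By the Cauchy–Schwarz inequality,
$$
\tilde{\mathbb E}\int_0^{t_1}\big(|n-f|+|\omega|/\gamma\big)\,dt\le Ct_0\,(T+F\gamma^{-1/2}). \tag{12}
$$

*The overlap follows the path.* Put $U=E+Fd^2/2$, $\tilde u=zm+f$ and $J=\|\tilde u\|-\tilde u\cdot m$. By (4),
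$$
(\partial_t+\mathcal L)\,Fd^2/2\le-f\cdot a+Fd\ell/t_0+C\delta .
$$
Add (9) and apply (7), noting that $u-\tilde u=n-f$. With $\iota=\chi+1/\gamma$, this gives
$$
(\partial_t+\mathcal L)U\le-J+C\iota|z|-\frac{v^2}{2\kappa}+\frac{Fd\ell}{t_0}+C\Big(T+\iota F+|n-f|+\frac{|\omega|}{\gamma}\Big). \tag{13}
$$

There are two lower bounds on $J$. The triangle inequality gives
$$
J\ge2c_0|z|-2Fd. \tag{14}
$$
Also $\mu\in Z$, so
$$
J\ge\tilde u\cdot(\mu-m)=Fd^2+\tfrac12z\,(\rho-|m|^2-d^2).
$$
Here $\rho-|m|^2=y/\kappa+O(1/N)$ and $zy=z^2+zv\ge-v^2/4$. Hence
$$
J\ge Fd^2-\tfrac12|z|d^2-v^2/(8\kappa)-C/N. \tag{15}
$$
Average (14) and (15) with weights $d/8$ and $1-d/8$. Because $d\le c_0/2$, the terms in $|z|$ have a nonnegative sum, and
$$
J\ge Fd^2/2-v^2/(8\kappa)-C/N. \tag{16}
$$

By (14), $C\iota|z|\le\iota'(J+2F)$, where $\iota'=C\iota/(2c_0)\le1/2$. Insert this and (16) in (13), and use $-d^2/4+d\ell/t_0\le\ell^2/t_0^2$. We obtain
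$$
(\partial_t+\mathcal L)U\le F\ell^2/t_0^2+C\big(T+\iota F+|n-f|+|\omega|/\gamma\big).
$$

Let $G$ be the event that $d<d_0$ throughout $[0,t_0]$. Initially $U\le CT+Fd_0^2/128$. Outside $G$ we have $U\ge Fd_0^2/2$ at time $t_1$. Since $U\ge0$, Dynkin's formula and (12) give
$$
\frac{d_0^2}2\,\tilde{\mathbb P}(G^c)\le\frac{d_0^2}{128}+\frac{\ell^2}{t_0}+Ct_0\Big(\frac1H+\chi+\gamma^{-1/2}\Big).
$$
Choose first $t_0$, then $H$, and then the constants in (2), so that $\tilde{\mathbb P}(G)\ge1/2$.

*The cost of the bias.* The two processes differ only in the outcomes of the redraws. The probabilities of these outcomes change by $O(F)$ and are bounded away from $0$ and $1$. Each redraw therefore contributes at most $CF^2$ to the relative entropy $\mathcal H$ of $\tilde{\mathbb P}$ with respect to $\mathbb P$. The mean number of redraws is $\gamma Nt_0$, so $\mathcal H\le C\gamma NT^2$. The entropy inequality
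$$
\tilde{\mathbb P}(G)\ln\frac1{\mathbb P(G)}\le\mathcal H+\ln2
$$
completes the proof. ∎

*Proof of Theorem 1(c).* Since $\rho<\rho_M$, some path in $Z\cap\{|m|^2>\rho\}$ joins $e_1$ to $e_2$. Its radial projection on $\mathcal S$ lies in the interior of $Z$. By symmetry, the relatively open set $\mathcal S\cap\operatorname{int}Z$ contains a piecewise smooth path that starts at $m_*$ and visits every memory. On this path $\Gamma>0$. Apply Lemma 4 with $d_0\le\varepsilon$. ∎

To bound the lifetime, we must show that the network can try again after a failed attempt.

*Proof of Theorem 1(d).* Let $\mathcal P$ be the component of $\mathcal S\cap Z$ containing the memories. Since $\Phi$ is regular, $\Gamma>0$ on $\mathcal P$. From each of its points, a path in $\mathcal P$ of length at most a constant $\ell$ visits every memory.

Fix $d_0\le\varepsilon$ as in Lemma 4, and smaller than the distance from $\mathcal P$ to any other component. By compactness, we may take the shell in Lemma 2 so thin that all its states have $m$ within $d_0/8$ of $\mathcal S\cap Z$. Until $\tau_{\rm sh}$, the vector $m$ then stays within $d_0/8$ of $\mathcal P$, where $\Gamma\ge2c_0$.

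For the unbiased process put $V=E+|\omega|^2/(\gamma T)\ge0$. By (6), (8) and (9), before $\tau_{\rm sh}$,
$$
\mathcal LV\le-c\,\big(|z|+v^2+|\omega|^2/T\big)+CT .
$$
Fix $K_1$ so large that the initial state is calm and $\mathcal LV\le-T$ at states that are not calm.

Divide time into rounds. A round starts in a calm state, runs for a time $t_0$, and continues until the state is calm again. It is cut short if $\tau_{\rm sh}$ occurs. At the start of a round $V\le CT$, so after its first part the mean of $V$ is at most $C(1+t_0)T$. By Dynkin's formula, the second part has mean duration at most $C(1+t_0)$.

By Lemma 4 and the strong Markov property, each round reaches $\min(\tau_{\rm all},\tau_{\rm sh})$ with conditional probability at least $e^{-C\gamma NT^2}$. Hence $\mathbb E\min(\tau_{\rm all},\tau_{\rm sh})\le Ce^{C\gamma NT^2}$. Markov's inequality and Lemma 2 give
$$
\mathbb P(\tau_{\rm all}>t)\le Ct^{-1}e^{C\gamma NT^2}+(1+t)e^{-cN}.
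$$
Take $t=e^{(C+2)\gamma NT^2}$. Since $\gamma NT^2$ is large and $\gamma T^2$ is small, the right side is at most $e^{-\gamma NT^2}$. ∎

## 7. Independent noise at each synapse

Cortes et al. (2006) chose a presynaptic factor $x_j$, rather than a factor $x_{ij}$ for each synapse, to simplify the algebra. At finite noise speed this choice determines the lifetime.

Let the weights be $\overline w_{ij}x_{ij}$. Each of the $N^2$ variables $x_{ij}$ is redrawn at rate $\gamma$ by the rule of Section 2, and the diagonal ones do not enter the fields. Put $z=N^{-2}\sum_{i,j}x_{ij}$ and
$$
\Omega=\max_{s',s''\in\{\pm1\}^N}N^{-2}\sum_{i,j}s'_is''_j\,(x_{ij}-z). \tag{17}
$$
For independent, identically distributed $x_{ij}$, Hoeffding's inequality and a union bound give $\Omega=O(N^{-1/2})$ with high probability.

**Theorem 2.** *Fix $M\ge2$, $0<\Phi\le3$ and $K$. There are $c,C>0$ such that, if (2) holds, $\gamma\le N$, and initially $|m-m_*|\le KT$ and $\Omega\le KN^{-1/2}$, then the network with independent synaptic noise satisfies*
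$$
\mathbb P(\tau\le t)\le(1+t)e^{-cN}\qquad\text{for all }t\ge0 .
$$

*Proof.* Let $\varepsilon_2$ be a small constant, chosen after the constants $\rho_\pm$ and $b$ below.

Each of the $4^N$ expressions $W$ under the maximum in (17) satisfies $\mathcal LW=-\gamma W$, $|\Delta W|\le C/N^2$ and $\mathcal VW\le C\gamma/N^2$. Apply Lemma 1 on $\{W<3W_0\}$, with $W_0=\varepsilon_2T$, $\lambda=cN^2W_0$ and $A=C\gamma/W_0$. The exponent is $c\varepsilon_2^2N^2T^2$, and $A$ is at most polynomial in $N$. Since $NT^2$ is large, a union bound shows that $\Omega<3\varepsilon_2T$ up to time $t$, except with probability $(1+t)e^{-N}$. We stop the process if this bound fails.

Before then, $\langle|h-z\,\xi\cdot m|\rangle\le M\Omega+C/N$. Therefore $\mathcal Lm=a+O(\varepsilon_2)$, where $a$ is evaluated at $u=zm$. The bound on $\mathcal Lv^2$ in (6) remains valid. So the proof of Lemma 2 applies with $\omega=0$ and with $\varepsilon_2$ in place of $\delta$.

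It remains to control $m_\perp=(0,m^2,\dots,m^M)$. Let $k_0=\max_{x\ge0}x/\cosh^2x$. Since $\cosh^2x>1+x^2$ for $x>0$, we have $k_0<1/2\le\sqrt\rho$. Choose a thin shell and a small $b>0$ so that
$$
m^1-\sqrt M|m_\perp|\ge k_0/(1-c)
$$
whenever $m$ is in the shell, $m^1>0$ and $|m_\perp|^2<3b$. The time $\tau$ cannot occur in this region.

Put $X=\eta\cdot m_\perp$ for uniform $\eta$. Then $\mathbb EX=0$, $\mathbb EX^2=|m_\perp|^2$ and $|X|\le\sqrt M|m_\perp|$. For every real $z$, the mean value theorem gives
$$
\mathbb E\Big[X\tanh\frac{z(m^1+X)}T\Big]\le\frac{k_0|m_\perp|^2}{m^1-\sqrt M|m_\perp|}\le(1-c)|m_\perp|^2 .
$$
The left side equals $m_\perp\cdot(a+m)+O(\chi)$. Hence
$$
\mathcal L|m_\perp|^2\le-c|m_\perp|^2+C(\chi+\varepsilon_2).
$$
Apply Lemma 1 with $W=|m_\perp|^2$, $W_0=b$ and $\lambda$ a small multiple of $N$. Adding the three exit probabilities proves the theorem. ∎

## 8. Conclusion

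At low temperature, depressing noise with $\Phi>0$ cancels the mean synaptic factor up to a remainder of order $T$. Above the threshold $\Phi_M$, the memories are connected along the sphere on which this cancellation occurs, and only entropy separates them. A shared synaptic fluctuation of order $T$ can then carry the network from one to another. The network thus responds to its own presynaptic noise much as Cortes et al. (2006) found that it responds to a weak stimulus.

For regular $\Phi>\Phi_M$, in the range (2) and with $\gamma T^2$ small, $\ln\tau$ is of order $\gamma NT^2$. Raising the temperature by a large enough constant factor within this range therefore lengthens the life of a memory exponentially. The bound $\ln\tau\ge cN$ of infinitely fast noise requires $\gamma$ of order at least $T^{-2}$, that is, $p$ of order at most $T^2$. For $1<\Phi\le3$ and every $M\ge2$, Theorems 1 and 2 also separate the two kinds of noise. At fixed large $\gamma$ and $NT^2$, the lifetime stays bounded as $N\to\infty$ with presynaptic noise, and it is exponential in $N$ with independent synaptic noise.

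We have not determined the constant in the exponent. Nor have we treated $T\ll N^{-1/2}$, other neuron rates, or a number of patterns growing with $N$. At $\Phi=\Phi_M$ only part (a) of Theorem 1 applies. At the finitely many non-regular values above $\Phi_M$, which include $\Phi=1$ for $M=3$, parts (a) and (c) give matching orders for the logarithm of the probability of switching in a bounded time when $\gamma T^2\le1$. The upper bound (d) on the lifetime is not proved there.
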